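# The quasi-normal cone condition is undecidable in dimension four and higher

Claude

*Autonomous unpublished manuscript*

**Abstract**

The combined homotopy interior point method handles a non-convex feasible set through an auxiliary map, which assigns to each boundary point a ray that never returns to the set. The existence of such a map is the quasi-normal cone condition. We prove that, for each fixed $n\ge4$, no algorithm decides this condition for sets in $\mathbb R^n$ given by one nonsingular polynomial inequality with rational coefficients. This holds for compact sets diffeomorphic to a ball and for unbounded sets diffeomorphic to a half-space. Even when the map exists, no computable function of the input bounds its least degree or the least Lipschitz constant of its direction. For compact sets given by one such inequality the dimension is sharp: for $n\le3$ we give an algorithm that decides the condition and, when it holds, constructs a polynomial map.

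**Keywords:** combined homotopy method; quasi-normal cone condition; unbounded non-convex sets; undecidability

## 1 Introduction

We are concerned with the program
$$\min f(x)\quad\text{s.t.}\quad u_i(x)\le0\ \ (1\le i\le m),\qquad v_j(x)=0\ \ (1\le j\le l),\tag{1}$$
with smooth data on $\mathbb R^n$ and feasible set $X$. Its Karush-Kuhn-Tucker (K-K-T) points are the points $x\in X$ for which there are multipliers $y\ge0$ and $z$ with
$$\nabla f(x)+\nabla u(x)y+\nabla v(x)z=0,\qquad y_iu_i(x)=0\ \ (1\le i\le m).\tag{2}$$

Probability-one homotopies [1] solve a nonlinear system by following a curve from an almost arbitrary starting point. Feng, Lin and Yu [2] applied this idea to (2) in the combined homotopy interior point (CHIP) method. They replaced convexity by the *normal cone condition*, which requires that outward normal rays never return to $X$. Liu, Yu and Feng [3] enlarged the class of sets by letting the user choose the directions $\xi(x)$ of the rays. The existence of a suitable map $\xi$ is the *quasi-normal cone condition*. Versions of it have since been used for equality constraints [4], for multiobjective problems [5] and, by Su, Li and Xu [6], for unbounded feasible sets.

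The map $\xi$ is part of the input of the method. For one inequality constraint, the homotopy of [6] is
$$(1-\lambda)\big[\nabla f(x)+y\nabla u(x)+\lambda y^2\xi(x)\big]+\lambda(x-x^{(0)})=0,\qquad yu(x)=\lambda y^{(0)}u(x^{(0)}),\tag{3}$$
and it cannot be written down until $\xi$ is known. So one needs to know which non-convex sets admit such a map, and how to find it. For unbounded sets, [6] imposes a further inequality on $\xi$. Proposition 2.1 below shows that this inequality, when required at every feasible point, forces $X$ to be convex. The question for non-convex sets therefore concerns the cone condition itself.

We answer it as follows, for sets given by one nonsingular polynomial inequality with rational coefficients.

* For each fixed $n\ge4$ the condition is undecidable, both for compact sets diffeomorphic to a ball and for unbounded sets diffeomorphic to a half-space (Theorem 2.1).
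* For compact sets with $n\le3$ it is decidable, and $\xi$ can be constructed (Theorem 3.1).
* For $n\ge4$ there is no computable bound on the degree of the simplest polynomial $\xi$, or on the least Lipschitz constant of $\xi/|\xi|$ (Theorem 3.2).

Convexity of polynomials is NP-hard to recognize [7]. Nevertheless, convexity and the normal cone condition are first-order statements about real numbers, so Tarski's theorem decides them in every dimension. Decidability is lost in the passage from normal to quasi-normal cones. We know of no earlier result on the decision problem for the latter.

Our starting point is the unsolvability of the word problem for groups, due to Novikov and Boone [8]. It is classical that this makes extension problems for continuous maps undecidable, and Čadek *et al.* [9] proved undecidability even for simply connected targets. In those results the target space can be chosen freely. Here the available directions are dictated by $X$, and every obstacle added to $X$ has boundary points that need rays of their own. Moreover, for $n=4$ the space of directions is only three-dimensional. We therefore use parallax: the relators of a group become visible one at a time as the base point of the ray moves. The description of a group by a moving family of complements in three-space is in the spirit of Fox's motion pictures [10]. The algorithm for $n\le3$ uses theorems of Hardt [11] and Weiss [12].

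## 2 Main results

Let $X^0$ be the set of feasible points at which all inequalities are strict, and let $B(x)$ be the set of active indices at $x$. In [6] the set $X^0$ is nonempty, and there are smooth maps $\xi_i,\eta_j:\mathbb R^n\to\mathbb R^n$ with the following properties at $x\in X$.

* **(A₂)** The equation $\sum_{i\in B(x)}(y_i\nabla u_i+\alpha_i\xi_i)+\nabla v\,z+\eta\beta=0$ has only the zero solution with $y_i,\alpha_i\ge0$.
* **(A₃)** The cone $\{x+\sum_{i\in B(x)}y_i\xi_i(x)+\eta(x)z:\ y_i\ge0,\ z\in\mathbb R^l\}$ meets $X$ only at $x$.
* **(A₄)** The matrix $\nabla v(x)^T\eta(x)$ is nonsingular.
* **(A₅)** For all $\zeta\in X$ and all $i,j$, we have $u_i(\zeta)-u_i(x)\ge y_i(\zeta-x)^T\xi_i(x)$ and $v_j(\zeta)-v_j(x)\ge(\zeta-x)^T\eta_j(x)$.

The variables $x$ and $y_i$ of (A₅) are not quantified in [6]. We read it as holding at every $x\in X$ for at least one choice of positive $y_i$.

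**Proposition 2.1** *Under these assumptions, $l=0$ and $X$ is convex.*

*Proof* Suppose that $l\ge1$, and take $x\in X^0$. By (A₅), $x$ maximizes $\zeta\mapsto\zeta^T\eta_1(x)$ on $X$. By (A₄), $\nabla v(x)$ has full column rank, so $\eta_1(x)$ lies in its range. This contradicts (A₂). Hence $l=0$, and $X$ has an interior point $\zeta_0$.

Let $x'\notin X$. The segment from $\zeta_0$ to $x'$ contains a boundary point $x$. For $i\in B(x)$, (A₂) gives $\xi_i(x)\ne0$, and (A₅) gives $X\subset\{\zeta:(\zeta-x)^T\xi_i(x)\le0\}$. This half-space has $\zeta_0$ in its interior, so it excludes $x'$. Thus $X$ is an intersection of half-spaces. □

From now on we drop (A₅) and take $m=1$, $l=0$. A *regular set* is a nonempty set $X=\{u\le0\}$, where $u\in\mathbb Q[x_1,\dots,x_n]$ and $\nabla u\ne0$ on $\{u=0\}$. A *quasi-normal map* for $X$ is a $C^2$ map $\xi$ satisfying (A₂) and (A₃). In particular,
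$$\xi(x)\neq0,\qquad x+r\xi(x)\notin X\qquad(x\in\partial X,\ r>0).\tag{4}$$
The set satisfies the *quasi-normal cone condition* if it has a quasi-normal map.

For a compact domain $X$ with $C^2$ boundary and outer unit normal $\nu$, put
$$E(X)=\{(x,\xi)\in\partial X\times S^{n-1}:\ \xi\cdot\nu(x)>0,\ \ x+r\xi\notin X\text{ for all }r>0\}.$$
A *section* of a subset of $Z\times S^{n-1}$ is a continuous map $Z\to S^{n-1}$ whose graph lies in that subset.

All semialgebraic objects below are defined over the real algebraic numbers. First-order statements about them are decidable [13]. Hence, once an object with prescribed first-order properties is known to exist, it can be found by enumeration. This makes our choices of small and large parameters effective.

**Lemma 2.1** *(a) Let $X=\{u\le0\}$ and $X_k=\{u_k\le0\}$ be compact $C^2$ domains inside a fixed open ball, with $\nabla u\ne0$ on $\{u=0\}$ and $u_k\to u$ in $C^1$ on the closed ball. Suppose that $(x_k,\xi_k)\in\partial X_k\times S^{n-1}$ converges to a point of $E(X)$. Then $(x_k,\xi_k)\in E(X_k)$ for large $k$. In particular, $E(X)$ is open.*

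*(b) A compact regular set $X$ satisfies the quasi-normal cone condition if and only if $E(X)$ has a section. In that case it has a polynomial quasi-normal map with rational coefficients and with $\xi\cdot\nu>0$.*

*Proof* (a) Let $(x,\xi)$ be the limit. For large $k$ we have $\nabla u_k\cdot\xi_k>0$ on a fixed ball about $x$. So $u_k(x_k+r\xi_k)>0$ for $0<r\le r_0$, with $r_0$ independent of $k$. The part $r\ge r_0$ of the limiting ray has positive distance from $X$, and only a bounded range of $r$ matters. This proves (a).

(b) Let $\xi$ be a continuous unit field satisfying (4). Then $\xi\cdot\nu\ge0$. Choose $r_0$ so that $\nabla u(x')\cdot\nu(x)>0$ whenever $x\in\partial X$ and $|x'-x|\le2r_0$. For $0<r\le r_0$ and $0<\varepsilon\le1$,
$$u(x+r\xi+r\varepsilon\nu)>u(x+r\xi)>0.$$
For $r_0\le r\le\operatorname{diam}X$, compactness shows that the left side is positive when $\varepsilon$ is small. So $\xi+\varepsilon\nu$, normalized, is a section of $E(X)$.

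Conversely, approximate a section uniformly by a polynomial map with rational coefficients. Since $E(X)$ is open, a close approximation satisfies (4) and $\xi\cdot\nu>0$. These imply (A₂) and (A₃). □

We shall encode groups with presentations of the form
$$G=\langle g_0,\dots,g_{N-1}\mid w_1,\dots,w_J\rangle,\qquad w_j=\prod_{i\in T_j}g_i,\tag{5}$$
where $N,J\ge1$, $T_j\subset\{0,\dots,N-1\}$, and each product is taken in increasing order of $i$.

**Lemma 2.2** *No algorithm decides, given (5), whether $g_0=1$ in $G$.*

*Proof* Take a finitely presented group with unsolvable word problem [8] and a word $w$. Add a generator $g_0$ and the relator $g_0^{-1}w$. For every generator $a$, add a generator $\bar a$ and the relator $a\bar a$, and put $\bar{\bar a}=a$. The earlier relators can now be written as positive words. In these words, replace each occurrence of a letter $b$ by a new generator $c$, and add the relator $c\bar b$. Number the new generators in the order of their occurrence. The relators of length two can be put in increasing order by cyclic permutation. The result has the form (5) and presents the same group, with $g_0=w$. □

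Next we build a family of moving obstacles in $\mathbb R^d$, $d\ge3$. Points are written $p=(p_1,\dots,p_d)$, and $p_3$ is called the *level*. A *peg with direction $a$*, where $a_3=1$, is a polytope
$$\{z-ra:\ z\in Z,\ r\ge0\}\cap\{p_3\ge0\},$$
with $Z\subset\{p_3\ge0\}$ a compact convex polytope. Let $D$ be the closed disc of radius $1/2$ about the origin in the $(p_1,p_2)$-plane. Let $C$ be its boundary circle, and put $\gamma^0(q)=q+2e_3$ for $q\in C$.

**Lemma 2.3** *From (5) and $d\ge3$ one can compute finitely many pegs $B_k$, distinct rational speeds $s_k<1$, a point $p^*$, and a compact semialgebraic set $\Gamma\subset C\times\{p_3>0\}$ containing $C\times\{p^*\}$ and the graph of $\gamma^0$. With*
$$O(q)=\bigcup_k(B_k+s_kq)\qquad(q\in D),$$
*they have the following properties.*

*(i) Suppose that $\gamma:D\to\mathbb R^d\cup\{\infty\}$ is continuous, $\gamma(q)\notin O(q)$ on $D$, and $|\gamma-\gamma^0|<1/10$ on $C$. Then $g_0=1$ in $G$.*

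*(ii) If $(q,p)\in\Gamma$, or if $q\in C$ and $p\in p^*+\mathbb R_+e_3$, then $p\notin O(q)$.*

*(iii) If $g_0=1$ in $G$, then $\gamma^0$ can be deformed to the constant $p^*$ through maps on $C$ whose graphs lie in $\Gamma$.*

*Proof* In Steps 1–5 we take $d=3$ and allow equal speeds.

*Step 1: the plate, the pillars and the legs.* Put
$$H=100(N+J),\quad M=N+J+1,\quad \kappa=\frac1{HN},\quad\delta=\frac\kappa{10J},\quad\tau_j=\frac j{4J}.$$
Let $I_j$ be the open interval with centre $\tau_j$ and half-length $1/(10JN)$. These intervals have disjoint closures. Let $Q=[-M,M]^2$, with halves $Q^\pm=Q\cap\{\pm p_2\ge0\}$.

The *plate* is $Q\times[0,1]$. For $0\le i\le N$, the $i$th *pillar* is $[i-\frac14,i+\frac14]\times[-\frac14,\frac14]\times[0,3]$. These pegs have speed $0$.

For $1\le j\le J$, let $A_j^\pm=(0,\pm j,H)$. For $0\le i\le N$, let $\sigma_{ji}$ be the segment from $ie_1$ to $A_j^-$ if $i\in T_j$, and to $A_j^+$ otherwise. The *leg* $(j,i)$ is the peg of speed $\kappa i$ whose position at $q$ is
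$$\sigma_{ji}+[-\tfrac1{10},\tfrac1{10}]e_1+[-\delta,\delta]e_2+\kappa i\,(q-\tau_je_2).\tag{6}$$
We call $j$ its *label*. The legs have three properties.

* **(L1)** For every $q\in D$, each leg lies over the interior of $Q$. Up to level $4$, leg $(j,i)$ lies over the base of the $i$th pillar.
* **(L2)** If $q_2\in I_j$, then leg $(j,i)$ contains $\sigma_{ji}$.
* **(L3)** If $q_2=\tau_j$, then in $\{p_3\ge3\}$ no leg meets the plane $p_2=0$, and each leg with label different from $j$ is disjoint from all other legs.

For (L1), the last term of (6) has norm at most $1/H$. Up to level $4$, each horizontal coordinate of $\sigma_{ji}$ varies by at most $0.04$. For (L2), we have $\kappa i|q_1|\le1/10$ and $\kappa i|q_2-\tau_j|\le\delta$. For (L3), the points of leg $(j',i)$ satisfy
$$p_2=\pm j'p_3/H+\kappa i(\tau_j-\tau_{j'})+\theta,\qquad|\theta|\le\delta.$$
The sum of the last two terms has absolute value less than $1/H$. For $p_3\ge3$, the first terms belonging to different signs or labels differ from each other, and from $0$, by at least $3/H$. For the same sign and the same label $j'\ne j$, the second terms differ by at least $\kappa/(4J)>2\delta$.

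We regard $g_0,\dots,g_N$ as loops at level $2$, based at $(0,-1,2)$. The loop $g_i$ runs straight to $(i,-1,2)$, then to $(i,-\frac12,2)$, once clockwise round the boundary of $[i-\frac12,i+\frac12]\times[-\frac12,\frac12]$, and back. Thus $g_0\cdots g_N$ goes once clockwise round all the pillars.

*Step 2: each relator can be contracted at one position.* Choose $q^{(j)}\in C$ with second coordinate $\tau_j$. We claim that, at $q=q^{(j)}$, the loop $w_j$ contracts in $\{p_3>1\}$ without meeting a pillar or a leg.

By (L1) we may raise $w_j$ to level $4$, where the legs cut out disjoint rectangles. By (L3), a small loop round a leg with label different from $j$ slides up that leg and contracts over its tip. We may therefore ignore the rectangles of those legs. The rectangle of leg $(j,i)$ lies in $p_2<0$ if $i\in T_j$, and in $p_2>0$ otherwise. Hence $w_j$ is conjugate to the loop $\partial Q^-$. By (L1) and (L3), this loop can be raised to level $H+1$ and contracted there. This proves the claim.

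Fix a piecewise linear contraction of $w_j$ that keeps the base point fixed, and let $\Delta_j$ be its image.

*Step 3: the shutters.* Let $\Lambda$ be a large integer. For each component $I$ of $[-\frac12,\frac12]\setminus\bigcup_jI_j$, add a peg of speed $-\Lambda$ and direction $4(M+\Lambda)e_1+e_3$, with
$$Z=[-M-\Lambda,M+\Lambda]\times\big(\Lambda I+[-M,M]\big)\times[3,H].$$
We call these pegs *shutters*. If $q_2\in I$, the corresponding shutter contains $Q\times[3,H]$. At $q=q^{(j)}$, all shutters lie in $|p_2|\ge\Lambda/(10JN)-M$. Choose $\Lambda$ so large that they then miss $\Delta_j$, for each $j$. For every $q\in D$, the shutters lie in $p_1\le M+2\Lambda$, and their points with $p_1\ge-M$ have level at least $5/2$.

*Step 4: properties (ii) and (iii).* Let $\Sigma$ be the rectangle $[-M,M+3\Lambda]\times[-M,M]$ at level $2$, with the open discs of radius $2/5$ about the axes of the pillars removed. Put $p^*=(M+3\Lambda,0,2)$. The set $\Sigma$ and the vertical ray above $p^*$ miss every $O(q)$. Choose a short closed arc $C_j\subset C$ about $q^{(j)}$ on which $O(q)$ misses $\Delta_j$. Then
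$$\Gamma=(C\times\Sigma)\cup\bigcup_j(C_j\times\Delta_j)$$
satisfies (ii).

The group $\pi_1(\Sigma)$ is free on $g_0,\dots,g_N$, and $\gamma^0$, traversed clockwise, represents the conjugacy class of $g_0$. If $g_0=1$ in $G$, then $g_0$ is a product of conjugates of the $w_j^{\pm1}$.

Consider any loop $C\to\Sigma$ representing such a product. Deform it in $\Sigma$ so that it traverses one factor $w_j^{\pm1}$ on $C_j$, and a product of fewer conjugates on the rest of $C$. Now contract the part over $C_j$ inside $\Delta_j$. The graph stays in $\Gamma$ throughout. By induction we reach a constant loop, which we move to $p^*$ within $\Sigma$. This proves (iii).

*Step 5: property (i).* Let $K_0$ be the part in $\{p_3\ge\frac12\}$ of the union of the plate, the pillars and $Q\times[3,H]$. For $j\ge1$, let $K_j\subset K_0$ be the part in $\{p_3\ge\frac12\}$ of the union of the plate and $\sigma_{j0},\dots,\sigma_{jN}$. By (L2), $O(q)\supset K_j$ if $q_2\in I_j$. By Step 3, $O(q)\supset K_0$ for all other $q$.

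Put $Y_j=(\mathbb R^3\cup\{\infty\})\setminus K_j$ for $0\le j\le J$. Then $q\mapsto(q_2,\gamma(q))$ maps $D$ into
$$Y=(\mathbb R\times Y_0)\cup\bigcup_{j=1}^J(I_j\times Y_j).$$
We compute $\pi_1(Y)$ by van Kampen's theorem. Deleting $\infty$ does not change the groups $\pi_1(Y_j)$.

The part of $Y_0$ between levels $1$ and $3$ has free fundamental group on $g_0,\dots,g_N$. The parts below and above it are contractible. Each is attached along the exterior of $Q$, and so imposes the relation $g_0\cdots g_N=1$. Hence $\pi_1(Y_0)$ is free on $g_0,\dots,g_{N-1}$.

Now let $j\ge1$. Between levels $1$ and $H$, the slices of $Y_j$ are planes with $N+1$ distinct punctures that move continuously. So this part again has free fundamental group on $g_0,\dots,g_N$. The lower part kills $\partial Q$, as before. The part $p_3\ge H$ is contractible and is attached along a plane punctured at $A_j^\pm$. It therefore kills exactly $\partial Q^-$ and $\partial Q^+$.

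These two loops can be lowered to level $2$. There $\partial Q^-$ is conjugate to $w_j$, and $\partial Q^+$ is trivial once $\partial Q$ and $\partial Q^-$ are. Thus the inclusion $Y_0\subset Y_j$ induces the quotient by the normal closure of $w_j$.

The open sets $I_j\times Y_j$ are pairwise disjoint, and they meet $\mathbb R\times Y_0$ in the connected sets $I_j\times Y_0$. It follows that $\pi_1(Y)=G$. The circle $\gamma^0(C)$ has distance more than $1/10$ from $K_0$. So the boundary of our disc in $Y$ represents the conjugacy class of $g_0$, and $g_0=1$.

*Step 6: higher dimensions and distinct speeds.* If $d>3$, multiply each peg by the cube $W=[-1,1]^{d-3}$, and keep $\Gamma$ and $p^*$ in $\mathbb R^3\times\{0\}$. Let $\Omega=[-M-1,M+1]^2\times[0,H+1]$. Add the products of $\Omega$ with the facets of $W$ as pegs of speed $0$. Properties (ii) and (iii) are unaffected.

Choose a homeomorphism $\operatorname{int}\Omega\to\mathbb R^3$ that is the identity on $Q\times[\frac12,H]$. Define $\Psi:\mathbb R^d\cup\{\infty\}\to\mathbb R^3\cup\{\infty\}$ by applying it to the first three coordinates on $\operatorname{int}\Omega\times W$, and by $\Psi=\infty$ elsewhere. This map is continuous off the added pegs. Step 5 applied to $\Psi\circ\gamma$ gives (i).

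Finally, replace each $B_k$ by $B_k+[-\theta,\theta]e_1+[-\theta,\theta]e_2$, and change each speed by less than $\theta$ so that the speeds become distinct. Every $O(q)$ grows, so (i) persists. For small $\theta$, (ii) persists by compactness, and the speeds remain below $1$. □

We now turn the moving obstacles into one fixed body. A peg appears to move when the observer moves, and its apparent speed is determined by its distance. A narrow circular slot will prescribe the boundary values $\gamma^0$.

**Lemma 2.4** *From (5) and $n\ge4$ one can compute the following semialgebraic objects: a compact $C^2$ domain $X'\subset\mathbb R^n$ diffeomorphic to a ball, a continuous map $\iota:D\to\partial X'$, an open set $U\subset D\times S^{n-1}$, and a compact set $P\subset E(X')$. They have these properties.*

*(a) If $U$ has a section, then $g_0=1$ in $G$.*

*(b) If $q\in D$ and the ray from $\iota(q)$ with direction $\xi\in S^{n-1}$ misses $\operatorname{int}X'$, then $(q,\xi)\in U$.*

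*(c) If $g_0=1$ in $G$, then $P$ has a section.*

*(d) The coordinate $x_3$ attains its minimum on $X'$ at a single rational point $o\notin\iota(D)$. Near $o$, the set $X'$ is defined by a rational polynomial with nonzero gradient and positive definite Hessian.*

*Proof* Apply Lemma 2.3 with $d=n-1$. Write $x=(p,t)\in\mathbb R^d\times\mathbb R$, let $F=\{x_3=0\}$, and identify $D$ with $D\times\{0\}\subset F$.

*Step 1: parallax.* Put
$$t_k=\frac1{1-s_k},\qquad \hat B_k=t_kB_k\times\{t_k\},\qquad \hat B=\bigcup_k\hat B_k.$$
For $q\in D$ and $\xi=(\xi',\xi_n)\in S^{n-1}$, let $\pi(q,\xi)=q+\xi'/\xi_n$ if $\xi_n>0$, and $\pi(q,\xi)=\infty$ otherwise. This is a continuous map into $\mathbb R^d\cup\{\infty\}$.

If $\pi(q,\xi)=p$ is finite, the ray from $q$ with direction $\xi$ crosses the hyperplane $t=t_k$ at $(t_k(p-s_kq),t_k)$. So, in all cases, the ray misses $\hat B$ if and only if $\pi(q,\xi)\notin O(q)$.

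Let $U$ consist of the pairs $(q,\xi)$ whose ray misses $\hat B$ and which, if $q\in C$, also satisfy $|\pi(q,\xi)-\gamma^0(q)|<1/10$. This set is open, and (a) follows from Lemma 2.3(i).

Let $V\subset C\times S^{n-1}$ consist of $C\times\{e_3\}$ and of the pairs with $(q,\pi(q,\xi))\in\Gamma$ or $\pi(q,\xi)\in p^*+\mathbb R_+e_3$. Then $V$ is compact. Its rays have $\xi_3>0$ and miss $\hat B$. The map $\gamma^0$ corresponds to the constant direction
$$\xi^0=(2e_3+e_n)/\sqrt5,$$
and $C\times\{\xi^0\}\subset U\cap V$. If $g_0=1$, use Lemma 2.3(iii) and then push $p^*$ upward. This gives a homotopy of sections of $V$,
$$\xi^\theta:C\to S^{n-1}\quad(0\le\theta\le1),\qquad\text{from }\xi^0\text{ to }\xi^1=e_3.\tag{7}$$

*Step 2: attaching the pegs to a convex body.* The numbers $t_k$ are positive and distinct. Choose open intervals about them with disjoint closures, all lying above some $t_*>0$. They define slabs in $\mathbb R^n$.

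Let $a_k$ be the direction of $B_k$, with last coordinate $0$ appended. Then $\hat B_k=\{z+ra_k:0\le r\le h_k^0(z)\}$, where $z$ ranges over a polytope in $F$ and $h_k^0$ is piecewise linear. Choose a compactly supported semialgebraic $C^2$ function $h_k\ge0$ on $F$ that exceeds $h_k^0$ on this polytope. We can do this so that
$$\Phi_k=\{z+ra_k:\ z\in\operatorname{supp}h_k,\ 0\le r\le h_k(z)\}$$
lies in any given neighbourhood of $\hat B_k$. Indeed, raise $h_k^0$ slightly and extend it by a steep downward slope. On a large ball, approximate the result by a polynomial and smooth its positive part, then extend by zero. We arrange that $\Phi_k$ lies in the $k$th slab and misses all rays of $V$.

For a large integer $R$, the convex body
$$X_*=\Big\{x:\ x_3+\frac{2}{27R^5}\,(|x|^2-R^2)_+^3\le0\Big\}$$
coincides with $\{x_3\le0\}$ in the ball $|x|\le R$. Its unique lowest point is $o=-2Re_3$. Take $R\ge10$ so large that all $\Phi_k$ lie in $|x|<R/2$. We also require that rays from $F\cap\{|x|\ge R/2\}$, with directions in the convex hull of $e_3$ and the $a_k$, miss every $\Phi_k$.

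Put $X_1=X_*\cup\bigcup_k\Phi_k$. In the $k$th slab and for $|x|<R$, this set is given by $x_3\le h_k(x-x_3a_k)$. Thus $X_1$ is a $C^2$ domain, and
$$\hat B\subset\operatorname{int}X_1,\qquad V\subset E(X_1).$$

We construct a semialgebraic section $\xi^*$ of $E(X_1)$. Let $a(t)$ equal $a_k$ on the $k$th slab and $e_3$ for $t\le t_*$. Extend it linearly across the gaps and constantly beyond the last slab. Before normalization, define $\xi^*$ as follows.

* For $|x|\le R/2$, use $a(t)$. The ray stays in its slice $t=\text{const}$, where it leaves the region under a graph transversally and does not return.
* For $R/2\le|x|\le R$, interpolate linearly between $a(t)$ and $e_3$. These rays miss the $\Phi_k$ by the choice of $R$.
* For $|x|\ge R$, use the outer normal of $X_*$. These rays miss the $\Phi_k$, because nearest point projection onto $X_*$ sends $\Phi_k$ into $|x|<R/2$.

Note that $\xi^*=e_3$ near $C$.

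*Step 3: the slot.* For $z\in F$, let $\rho(z)=\operatorname{dist}(z,C)$ and $\varphi(z)=(1-\rho(z)^2/\varepsilon^2)_+^3$. For small $\varepsilon>0$, put
$$X'=X_1\setminus\{z-r\xi^0:\ z\in F,\ 0\le r<\varphi(z)\}.$$
Define $\iota:\partial X_1\to\partial X'$ by $\iota(z)=z-\varphi(z)\xi^0$ near $C$, and as the identity elsewhere. Scaling $\varphi$ and the $h_k$ down to zero is an isotopy from $X'$ to $X_*$. So $X'$ is a $C^2$ domain diffeomorphic to a ball. Property (d) is inherited from $X_*$.

We claim that (b) holds for small $\varepsilon$. Otherwise there are $\varepsilon_i\to0$ and pairs $(q^i,\zeta^i)\notin U$ such that the ray from $\iota(q^i)$ with direction $\zeta^i$ misses the interior of the corresponding set $X'$. Pass to a subsequence with
$$q^i\to q,\qquad\zeta^i\to\zeta,\qquad\varphi(q^i)\to r.$$
Let $Z_0=C-[0,1]\xi^0$, a cylinder over $C$. Every point of $\operatorname{int}X_1\setminus Z_0$ has a neighbourhood contained in $X'$ for all small $\varepsilon$. Hence the ray from $q-r\xi^0$ with direction $\zeta$ misses $\operatorname{int}X_1\setminus Z_0$.

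Suppose that $r>0$. Then $q\in C$ and the ray starts in $\operatorname{int}X_1$, so an initial segment of it lies in $Z_0$. A cylinder over a circle contains only segments parallel to its rulings, so $\zeta=\pm\xi^0$. The direction $-\xi^0$ leads into $\operatorname{int}X_1\setminus Z_0$. Therefore $\zeta=\xi^0$ and $(q,\zeta)\in U$. This contradicts the openness of $U$.

Suppose that $r=0$. Then the ray from $q$ with direction $\zeta$ misses the compact set $\hat B$. For large $i$, so does the ray from $q^i$ with direction $\zeta^i$. Also $q^i\notin C$ for large $i$, since $\varphi=1$ on $C$. Thus $(q^i,\zeta^i)\in U$, again a contradiction. This proves (b).

*Step 4: property (c).* For $z$ near $C$, let $c(z)$ be the nearest point of $C$. Let $P$ consist of the following pairs $(\iota(z),\xi)$:

* $z\in F$, $\rho(z)\le\varepsilon$, and $\xi=\xi^0$;
* $z\in F$, $\varepsilon\le\rho(z)\le2\varepsilon$, and $(c(z),\xi)\in V$;
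* $z\in\partial X_1\setminus\{z'\in F:\rho(z')<2\varepsilon\}$, and $\xi=\xi^*(z)$.

The set $P$ is compact. Since $V$ is a compact subset of the open set $E(X_1)$, for small $\varepsilon$ we have $(z,\xi)\in E(X_1)$ in all three cases. In the first case, the ray from $\iota(z)$ is transversal to $\partial X'$, runs inside the slot up to $z$, and then stays outside $X_1$. In the other cases $\iota(z)=z$, the normal is unchanged, and $X'\subset X_1$. Hence $P\subset E(X')$.

If $g_0=1$, use $\xi^{\rho(z)/\varepsilon-1}(c(z))$ from (7) in the second case. This joins the first and third cases continuously and gives a section of $P$. □

**Theorem 2.1** *Fix $n\ge4$. No algorithm decides whether a regular set in $\mathbb R^n$ satisfies the quasi-normal cone condition. This remains true if the inputs are restricted to either of the following classes:*

*(a) compact sets diffeomorphic to a closed ball;*

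*(b) unbounded sets diffeomorphic to a closed half-space.*

*The conclusion is the same if $\xi$ is only required to be continuous, or is required to be polynomial.*

*Proof* (a) Given (5), take the objects of Lemma 2.4, and translate $X'$ so that $o=0$. Fix a tubular neighbourhood of $\partial X'$ made of disjoint normal segments. We seek a regular set $X=\{u\le0\}$ with four properties.

1. The sets $X$ and $X'$ agree outside the tubular neighbourhood, and $\partial X$ lies in it and crosses each normal segment once, transversally. Let $\omega:\partial X'\to\partial X$ be the resulting homeomorphism.
2. For every $(x,\xi)\in P$, we have $(\omega(x),\xi)\in E(X)$.
3. If $q\in D$ and the ray from $\omega\iota(q)$ with direction $\xi$ misses $\operatorname{int}X$, then $(q,\xi)\in U$.
4. We have $0\in\partial X\setminus\omega\iota(D)$ and $X\setminus\{0\}\subset\{x_3>0\}$, and the leading form of $u$ is positive definite.

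Choose a $C^2$ defining function $u_0$ for $X'$, with nonzero gradient on $\partial X'$, that agrees near $0$ with the polynomial in Lemma 2.4(d). Let $R_1$ be an integer with $X'\subset\{|x|<R_1\}$. On $|x|\le3R_1$, approximate $u_0$ in $C^2$ by a rational polynomial $u_1$ with the same value and gradient at $0$. Put
$$u=u_1+\big(|x|^2/(4R_1^2)\big)^e.$$
For large $e$, this polynomial is positive on $|x|\ge R_1$ and has positive definite leading form. It can be made arbitrarily $C^2$-close to $u_0$ on $|x|\le R_1$.

For a close approximation, property 1 follows from the implicit function theorem. Property 2 follows from Lemma 2.1(a) and the compactness of $P$. If property 3 failed along a sequence of approximations, a limiting ray would violate Lemma 2.4(b), because the complement of $U$ is compact. Property 4 holds because $u$ is strictly convex near $0$, where its gradient is a negative multiple of $e_3$, and $X$ is close to $X'$ elsewhere.

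The four properties are first-order, so such a polynomial $u$ can be computed from (5). By property 1, $X$ is diffeomorphic to a ball.

If $g_0=1$, then Lemma 2.4(c) and property 2 give a section of $E(X)$. By Lemma 2.1(b), $X$ has a polynomial quasi-normal map. Conversely, any continuous field satisfying (4) gives a section of $U$ by property 3, and then $g_0=1$ by Lemma 2.4(a). Lemma 2.2 now proves (a).

(b) Consider the projective involution
$$\Theta(x)=\frac1{x_3}(x_1,x_2,1,x_4,\dots,x_n)$$
and the polynomial $\tilde u(x)=x_3^{\deg u}\,u(\Theta x)$. By property 4, $\deg u$ is even and $\tilde u>0$ on $x_3<0$. On $x_3=0$, the value of $\tilde u$ is the leading form of $u$ at $(x_1,x_2,1,x_4,\dots,x_n)$, which is also positive. Hence
$$\tilde X=\{\tilde u\le0\}=\Theta(X\setminus\{0\}).$$
This is an unbounded regular set. It is diffeomorphic to a ball with one boundary point removed, that is, to a closed half-space.

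Both $X\setminus\{0\}$ and $\tilde X$ lie in $\Pi=\{x_3>0\}$. The map $\Theta$ is a diffeomorphism of $\Pi$ that preserves lines. It takes the part in $\Pi$ of the ray from $x$ with direction $\xi$ onto the part in $\Pi$ of the ray from $\Theta x$ with direction $\Theta'(x)\xi$.

If $g_0=1$, take a polynomial quasi-normal map $\xi$ for $X$ with $\xi\cdot\nu>0$. For large $k$, the map $x_3^k\,\Theta'(\Theta x)\,\xi(\Theta x)$ is polynomial. It points strictly outward on $\partial\tilde X$ and satisfies (4) for $\tilde X$, so it is a quasi-normal map.

Conversely, a continuous field satisfying (4) for $\tilde X$ pulls back to a nonvanishing field on $\partial X\setminus\{0\}$ whose rays miss $\operatorname{int}X$. Properties 3 and 4 give a section of $U$, so $g_0=1$. This proves (b). □

## 3 Algorithmic analysis

In low dimensions, the directions available at a point cannot carry a nontrivial fundamental group. Write $E_x$ for the fibre of $E(X)$ over $x\in\partial X$.

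**Lemma 3.1** *Let $X\subset\mathbb R^n$ be a compact regular set, with $n\ge2$.*

*(a) If $X$ satisfies the quasi-normal cone condition, then $X$ is connected.*

*(b) Suppose that $X$ is connected and $n\le3$. Then $E(X)$ has a section if and only if some open set $E'\subset E(X)$ meets each $E_x$ in exactly one whole component.*

*Proof* (a) Let $X_1$ be a component of $X$, and let $z\in X\setminus\partial X_1$. By (4), $x+r\xi(x)-z\ne0$ for all $x\in\partial X_1$ and $r\ge0$. So the map $x\mapsto(x-z)/|x-z|$ on $\partial X_1$ is homotopic to $\xi/|\xi|$, and its degree does not depend on $z$. This degree is $1$ for $z\in\operatorname{int}X_1$ and $0$ for $z\notin X_1$. Hence $X=X_1$.

(b) Given a section $\xi$, let $E'$ have as its fibre over $x$ the component of $E_x$ containing $\xi(x)$. Let $(x,\zeta)\in E'$, and join $\xi(x)$ to $\zeta$ by a path in $E_x$. Since $E(X)$ is open, some connected open neighbourhood of this path lies in $E_{x'}$ for all $x'$ near $x$. It also contains $\xi(x')$ for $x'$ near $x$. Thus $E'$ is open.

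For the converse, the complement of $E_x$ in $S^{n-1}$ is
$$\{\zeta:\zeta\cdot\nu(x)\le0\}\ \cup\ \Big\{\frac{x'-x}{|x'-x|}:\ x'\in X\setminus\{x\}\Big\}.$$
Both sets are connected and contain $-\nu(x)$. So the complement is a nonempty connected closed set. In $S^1$ or $S^2$, each component of the complement of such a set is an open arc or an open disc. Hence all fibres of $E'$ are contractible.

The projection of an open subset of a product onto a factor is a Serre microfibration. By [12, Lemma 2.2], a Serre microfibration with weakly contractible fibres is a Serre fibration. Thus $E'\to\partial X$ is a Serre fibration with contractible fibres over a finite complex, and it has a section. □

We also use Hardt's theorem [11, 13]. It gives a finite partition of $\partial X$ into connected semialgebraic sets $\sigma$ such that each restriction $E(X)|_\sigma$ is semialgebraically homeomorphic, over $\sigma$, to a product $\sigma\times F_\sigma$.

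**Algorithm 3.1** (Input: a compact regular set $X\subset\mathbb R^n$, $n\in\{2,3\}$)

*Step 0.* If $X$ is disconnected, report that the condition fails and stop.

*Step 1.* Compute $E(X)$ by quantifier elimination. Find a partition and homeomorphisms as in Hardt's theorem.

*Step 2.* Compute the connected components of each $E(X)|_\sigma$.

*Step 3.* For each choice of one component for every $\sigma$, test whether their union is open in $\partial X\times S^{n-1}$. If no choice passes the test, report that the condition fails and stop.

*Step 4.* Enumerate the polynomial maps with rational coefficients, and return the first that satisfies (A₂) and (A₃).

**Theorem 3.1** *For compact regular sets in $\mathbb R^n$ with $n\le3$, the quasi-normal cone condition is decidable. When it holds, a polynomial quasi-normal map with rational coefficients can be computed.*

*Proof* For $n=1$ the condition holds exactly when $X$ is an interval, and then $\xi=u'$ works. Let $n\in\{2,3\}$. Connected components of semialgebraic sets are computable [13]. The data of Step 1 can be found by enumeration, and the tests in Steps 3 and 4 are first-order. Step 0 is justified by Lemma 3.1(a).

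Each component of $E(X)|_\sigma$ meets every fibre over $\sigma$ in exactly one whole component. If $E(X)$ has a section, its graph over the connected set $\sigma$ lies in one component of $E(X)|_\sigma$. So the open set $E'$ built from this section in Lemma 3.1(b) is among the unions tested in Step 3. Conversely, a union that passes the test gives a section by the same lemma. By Lemma 2.1(b), Step 3 decides the condition and Step 4 terminates. □

In any dimension, Step 4 eventually finds a quasi-normal map for a compact regular set that has one. For $n\ge4$, however, the size of what must be found has no computable bound. Let $\ell(u)$ be the length of a binary encoding of $u$.

**Theorem 3.2** *Fix $n\ge4$ and a computable function $\beta:\mathbb N\to\mathbb N$. For each of the following properties there is a regular set $X=\{u\le0\}\subset\mathbb R^n$ that is diffeomorphic to a ball, satisfies the quasi-normal cone condition, and has that property.*

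*(a) Every polynomial quasi-normal map has degree greater than $\beta(\ell(u))$.*

*(b) For no quasi-normal map $\xi$ is $\xi/|\xi|$ Lipschitz on $\partial X$ with constant $\beta(\ell(u))$.*

*Proof* The existence of a quasi-normal map of bounded degree with real coefficients is a first-order statement. If no set had property (a), this would give a decision procedure, contrary to Theorem 2.1(a).

Suppose that no set has property (b). Given (5), construct $X$ as in Theorem 2.1(a). The pairs $(q,\xi)$ for which the ray from $\omega\iota(q)$ misses $\operatorname{int}X$ form a compact semialgebraic subset of $U$. So we can compute $\mu\in(0,1)$ such that $(q,\zeta/|\zeta|)\in U$ whenever $(q,\xi)$ is such a pair and $|\zeta-\xi|\le\mu$.

A unit field on $\partial X$ with Lipschitz constant $\beta(\ell(u))$ extends, coordinate by coordinate, to a cube containing $X$, with the same Lipschitz constant for each coordinate. Bernstein polynomials approximate the extension within $\mu$ at a degree $e$ that is computable from $\mu$, $\beta(\ell(u))$ and the cube.

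Consider the following first-order statement: some real polynomial map $\zeta$ of degree at most $e$ has no zero on $\omega\iota(D)$, and $(\zeta/|\zeta|)\circ\omega\iota$ is a section of $U$. It holds if $g_0=1$, by our supposition. It implies $g_0=1$, by Lemma 2.4(a). We could therefore decide whether $g_0=1$, contrary to Lemma 2.2. □

## 4 Conclusions

From dimension four on, the feasible sets that satisfy the quasi-normal cone condition have no algorithmically checkable characterization. One polynomial constraint is enough for this, and the set may be a compact ball or an unbounded half-space up to diffeomorphism. Every decidable sufficient criterion therefore misses some sets that satisfy the condition. For compact sets given by one nonsingular polynomial inequality, four is the exact threshold.

These results concern the hypothesis of the CHIP convergence theorems and the construction of the homotopy (3). They do not assert that K-K-T points are uncomputable. In dimensions at most three, we have not settled the decision problem for unbounded sets or for several constraints.
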